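# Capacitated Vehicle Routing on Trees: The Factor 2 by Next Fit

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Labbé, Laporte and Mercure showed that vehicle routing on a tree, with one depot, vehicles of capacity $Q$ and unsplittable weights, can be approximated within a factor 2 in linear time. More precisely, an edge with total weight $w>0$ beyond it need not be traversed more than $2\lceil w/Q\rceil$ times in each direction. This note gives a simpler proof of that theorem, with the same bound on every edge and the same running time. Their merging heuristic is replaced by a single rule: follow a depth-first tour, and unload at the depot whenever the next weight does not fit. Since every subtree is visited without interruption, the classical pairing argument for NEXT FIT applies inside each subtree and completes the proof.

**Key words:** vehicle routing, trees, depth-first search, Next Fit.

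---

An instance of the capacitated vehicle routing problem on trees (TCVRP) consists of a tree $T=(V,E)$ with $V=\{v_1,\dots,v_n\}$ and $n\ge2$, a depot $v_1$, edge lengths $\ell_{ij}\ge0$, a capacity $Q>0$, and weights $0\le q_k\le Q$ with $q_1=0$. A route is a closed walk from the depot, assigned to one vehicle. A family of routes is sought for which

(i) each weight is picked up whole, on a single route;

(ii) no route picks up more than $Q$ in total;

(iii) the total length is as small as possible.

The optimal length is denoted by $z^*$. Fixed vehicle costs are covered at the end of section 2. We assume that every pendant vertex other than the depot has positive weight. This loses no generality, since branches with nothing to collect can be deleted in linear time.

Labbé, Laporte and Mercure (1991) gave a linear time 2-approximation algorithm for the TCVRP, which merges loads from the leaves towards the depot. Chandran and Raghavan (2008) obtained the same ratio by solving bin packing problems heuristically from the leaves upwards. Mathieu and Zhou (2023) reached $1.5+\varepsilon$ in polynomial time for each fixed $\varepsilon>0$, by a much longer argument.

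A second line of work cuts a single tour into routes (Haimovich and Rinnooy Kan 1985, Altinkemer and Gavish 1987). On a tree, where a depth-first tour is an optimal travelling salesman tour, the bound of Altinkemer and Gavish for unequal integer weights becomes $3-2/Q$. Vidyarthi and Shukla (2013) use a depth-first tour with a random initial load and trips back to the depot, and obtain the ratio 3 for unsplittable stochastic demands on trees. Their procedure is the closest we know to the one below. The link between tour partitioning and the NEXT FIT rule of bin packing appears in the probabilistic analysis of Bienstock, Bramel and Simchi-Levi (1993).

In this note, we show that the plainest form of tour partitioning already gives the theorem of Labbé et al., including its bound on each edge. The idea of pairing consecutive bins comes from the standard analysis of NEXT FIT (Johnson 1974; see also Coffman et al. 1984). Our contribution is the observation that, in depth-first order, this argument works in all subtrees at once and gives exactly the required constant. We are not aware of an earlier statement of this observation. None of the cited results is assumed in the proofs.

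Section 1 recalls the lower bound. Section 2 contains the heuristic and the proof of the theorem. Section 3 compares this proof with the original one.

## 1. Lower bound

Root $T$ at $v_1$, and write each edge as $(v_i,v_j)$ with $v_i$ the parent of $v_j$. Let $t_j$ be the distance from $v_1$ to $v_j$. Let $V_j$ consist of $v_j$ and its descendants, and let $q(V_j)$ be its total weight. Denote by $b(V_j)$ the least number of bins of size $Q$ that can hold the weights of $V_j$, and put

$$\underline b_1(V_j)=\lceil q(V_j)/Q\rceil .$$

Since pendant weights are positive, $1\le \underline b_1(V_j)\le b(V_j)$. The following bound is due to Labbé et al.

**Proposition 1 (lower bound).**

$$z^*\ \ge\ \underline z:=2\sum_{(v_i,v_j)\in E} b(V_j)\,\ell_{ij}\ \ge\ 2\sum_{(v_i,v_j)\in E}\underline b_1(V_j)\,\ell_{ij}.$$

**Proof.**

At least $b(V_j)$ routes are needed to collect the weights of $V_j$. Each of them crosses $(v_i,v_j)$ in both directions. □

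## 2. Heuristic and upper bound

A depth-first tour from $v_1$ crosses each edge once in each direction. Number the vertices in the order in which it first reaches them. The tour leaves a subtree only after exploring all of it, so **the vertices of each $V_j$ have consecutive indices**.

A vehicle follows this tour and collects each weight on first arrival. If $q_k$ does not fit, the vehicle first makes a round trip from $v_k$ to the depot to unload. We then call $v_k$ an *overflow vertex*. Each unloading ends one route and starts the next.

In the formal description, $m$ counts the routes, $U_r$ is the set of vertices served by route $r$, $w$ is the current load, and $\bar z$ is the total length.

**Step 1. Initialization**

Number the vertices as above and compute all $t_k$. Set $m:=1$, $U_1:=\emptyset$, $w:=0$ and $\bar z:=2\sum_{(v_i,v_j)\in E}\ell_{ij}$.

**Step 2. Collection**

For $k=2,\dots,n$:

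- if $w+q_k>Q$, set $m:=m+1$, $U_m:=\emptyset$, $w:=0$ and $\bar z:=\bar z+2t_k$;
- in all cases, add $v_k$ to $U_m$ and set $w:=w+q_k$. □

The routes are feasible because every $q_k\le Q$. Both steps take $O(n)$ operations.

**Proposition 2 (worst case behaviour of the heuristic).**

The routes traverse each edge $(v_i,v_j)$ at most $2\,\underline b_1(V_j)$ times in each direction. Consequently,

$$z^*\ \le\ \bar z\ \le\ 4\sum_{(v_i,v_j)\in E}\underline b_1(V_j)\,\ell_{ij}.$$

**Proof.**

Let $c=\underline b_1(V_j)$. In each direction, the edge is traversed once by the tour and once more for each overflow vertex in $V_j$. It therefore suffices to show that $V_j$ has fewer than $2c$ overflow vertices.

Suppose it has $2c$ of them, with indices $k_1<\dots<k_{2c}$. The $c$ index intervals

$$[k_1,k_2],\ [k_3,k_4],\ \dots,\ [k_{2c-1},k_{2c}]$$

are disjoint, and their vertices belong to $V_j$. Each interval has total weight greater than $Q$, since the vehicle is empty just before collecting its first vertex and overflows at its last. Hence $q(V_j)>cQ$, contrary to the definition of $c$. □

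**Corollary.**

The heuristic is a linear time 2-approximation algorithm for the TCVRP, and $\underline z\ge z^*/2$.

**Proof.**

Propositions 1 and 2 give $\underline z\le z^*\le\bar z\le2\underline z$. □

The same count, applied to $V_1=V$, shows that there are fewer than $2\,\underline b_1(V)$ overflow vertices in all. Thus $m\le2\,\underline b_1(V)$, whereas every solution uses at least $\underline b_1(V)$ vehicles. The factor 2 therefore holds for every nonnegative linear combination of the number of vehicles and the total length.

No smaller constant is valid for this heuristic. Let $Q$ be an integer and take a path with the depot at one end. Give its first edge length 1 and all other edges length 0, and let the $2Q$ vertices after the depot have weights $Q,1,Q,1,\dots,Q,1$. The heuristic uses one route per weight, so $\bar z=4Q$. Collecting all the unit weights on one route gives $z^*=2(Q+1)$. The ratio tends to 2 as $Q$ grows.

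## 3. Comparison with the merging heuristic

Labbé et al. state the inequality of Proposition 2 for their own heuristic. For completeness and comparison, we recall that heuristic and their argument.

Each vertex holds a bundle of vertices, initially just itself. Pendant vertices other than the depot are deleted one at a time, and the bundle of the deleted vertex is brought to its parent. If the two bundles together weigh at most $Q$, the parent keeps their union. Otherwise the heavier bundle becomes a route and the parent keeps the lighter one. The bundle finally held by the depot forms the last route. Each route travels twice over the smallest subtree containing its bundle and the depot.

By induction on the deletions, just before $v_j$ is deleted, $V_j$ is the disjoint union of the bundle held by $v_j$ and of completed routes contained in $V_j$. Each completed route was the heavier of two bundles whose total exceeded $Q$, so it carries more than $Q/2$. There are thus fewer than $2\,\underline b_1(V_j)$ of them. The bundle held by $v_j$ is never split and accounts for one more route. The bound of Proposition 2 therefore holds for the merging heuristic as well.

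The final count is short in both proofs. The simplification lies in what must be built and checked before that count.

(i) The merging heuristic maintains a shrinking tree, with a vertex set, a load and an accumulated distance at every vertex. It distinguishes three cases at each deletion. The heuristic of section 2 scans a list with one running load and one test.

(ii) The original proof needs two properties, which those cases are designed to preserve: completed routes are more than half full, and at most one route serves vertices both inside and outside a given $V_j$. The proof in section 2 needs neither, and its routes may be almost empty. The only structural fact its count uses is that $V_j$ is an interval.

(iii) The length of the solution no longer requires bookkeeping on subtrees. It is the length of the tour plus $2t_k$ for each overflow vertex $v_k$.

The simpler rule also needs less information, since it reads $q_k$ only on reaching $v_k$. Provided the pendant weights are positive, Proposition 2 and its corollary remain valid when each weight is revealed only on arrival. The factor 2 then holds for every realization of the weights, against an optimal solution that knows them in advance.

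## References

Altinkemer, K. and B. Gavish. 1987. Heuristics for Unequal Weight Delivery Problems with a Fixed Error Guarantee. *Operations Research Letters* 6, 149-158.

Bienstock, D., Bramel, J. and D. Simchi-Levi. 1993. A Probabilistic Analysis of Tour Partitioning Heuristics for the Capacitated Vehicle Routing Problem with Unsplit Demands. *Mathematics of Operations Research* 18, 786-802.

Chandran, B. and S. Raghavan. 2008. Modeling and Solving the Capacitated Vehicle Routing Problem on Trees. In *The Vehicle Routing Problem: Latest Advances and New Challenges*, B. Golden, S. Raghavan and E. Wasil, eds., Springer, New York, 239-261.

Coffman, E.G., Garey, M.R. and D.S. Johnson. 1984. Approximation Algorithms for Bin-Packing – An Updated Survey. In *Algorithm Design for Computer System Design*, G. Ausiello, M. Lucertini and P. Serafini, eds., Springer, Vienna, 49-106.

Haimovich, M. and A.H.G. Rinnooy Kan. 1985. Bounds and Heuristics for Capacitated Routing Problems. *Mathematics of Operations Research* 10, 527-542.

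Johnson, D.S. 1974. Fast Algorithms for Bin Packing. *Journal of Computer and System Sciences* 8, 272-314.

Labbé, M., Laporte, G. and H. Mercure. 1991. Capacitated Vehicle Routing on Trees. *Operations Research* 39, 616-622. Earlier version: Publication CRT-644, Centre de recherche sur les transports, Université de Montréal, 1989.

Mathieu, C. and H. Zhou. 2023. A Tight $(1.5+\varepsilon)$-Approximation for Unsplittable Capacitated Vehicle Routing on Trees. In *Proceedings of ICALP 2023*, LIPIcs 261, Article 91.

Vidyarthi, S. and K.K. Shukla. 2013. Approximation Algorithms for Vehicle Routing Problems with Stochastic Demands on Trees. arXiv:1304.5991.
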